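# Private Tournaments with a Public Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private tournaments in which the schedule is public. An algorithm must find the winner among $m$ players, and differential privacy must cover the list of pairs it compares as well as its answer. With a hidden schedule, Asi and Chen (2026) find a winner of margin $O(\log m/\varepsilon)$ using $2m$ comparisons. We determine the trade-off between margin and comparisons for a public schedule, under both pure and approximate privacy. Under pure privacy, their margin now requires $m^2e^{-\Theta(\sqrt{\log m})}$ comparisons. Using $m^{1.99}$ comparisons requires margin $\Omega(\log^2 m/\varepsilon)$, and a margin of this order already allows $O(m\log m)$. Removing the last logarithm requires margin $\Omega(m/\varepsilon)$. As an application, we obtain the optimal trade-off between samples and comparisons for comparison-based hypothesis selection with a public schedule. In particular, fast selectors that privatize each step separately must lose a factor of $\log m$ in sample complexity, and need lose no more.

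## 1. Introduction

Hypothesis selection asks which of $m$ candidate distributions best fits a sample. The standard algorithms test candidates in pairs, so their cost is governed by the number of pairs tested. Under differential privacy, the first sample-optimal algorithms tested every pair (Bun et al., 2021; Aden-Ali et al., 2021; Asi et al., 2024).

Two recent works reduce this cost in different ways. Aliakbarpour et al. (2025) privatize each step of a nearly linear-time algorithm. Their sample complexity grows as $\log^3 m$ rather than $\log m$, which they attribute to this design. Asi and Chen (2026) isolate the *private tournament* problem and solve it with $2m$ comparisons at no statistical cost. Their algorithm finds a leader by a non-private scan and randomizes only the final answer.

This scan must be kept secret, since each pair it compares discloses who won the previous comparison. That is legitimate in the central model, but it is not always possible. In a federated system, the participants see which statistic is requested. An analyst who works through a privacy API must choose each request using only the private answers received so far. More generally, suppose an algorithm is a composition of private steps, each of which compares pairs determined by earlier outputs. Then its list of comparisons is automatically private, so any lower bound for private schedules applies to it.

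We therefore ask: **how many comparisons does a private tournament need when everyone can see who plays whom?**

### 1.1. Our results

**The full trade-off.** For every margin $\Delta\ge C\log m/\varepsilon$, the optimal number of comparisons under pure privacy is
$$m^2e^{-\Theta(\sqrt{\varepsilon\Delta})}+\Theta\Big(m\log\Big(2+\frac m{\varepsilon\Delta}\Big)\Big).$$
Table 1 shows three regimes of this formula.

*Table 1. Finding a winner of margin $\Delta$ under pure privacy. Here $C$ is a large constant.*

| Result | Schedule can be published | $\varepsilon\Delta$ | Comparisons |
|---|:-:|:-:|:-:|
| Round robin and exponential mechanism | yes | $C\log m$ | $\binom m2$ |
| Linear scan (Asi & Chen, 2026) | no | $C\log m$ | $2m$ |
| This work (Theorem 2.2) | yes | $C\log m$ | $m^2e^{-\Theta(\sqrt{\log m})}$ |
| This work | yes | $C\log^2m$ to $m^{0.99}$ | $\Theta(m\log m)$ |
| This work | yes | $\Omega(m)$ | $\Theta(m)$ |

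The algorithms repeatedly draw a team of players that is still undefeated and compare it with everyone. The two terms of the lower bound have different causes. First, any algorithm must compare logarithmically many disjoint pairs of very strong players, and in a sparse schedule each such pair reveals logarithmically many bits. Second, an algorithm with $o(m\log m)$ comparisons must give extra games to many players on a winning streak, which reveals the streaks.

**Approximate privacy.** We also determine the trade-off for every $\delta\le\Delta^{-6}$. The values of $\varepsilon\Delta$ needed for $m^{1.99}$ comparisons and for $O(m)$ comparisons become, respectively,
$$\Theta\Big(\log^{3/2}m\cdot\sqrt{\min\{\log m,\log(1/\delta)\}}\Big)\quad\text{and}\quad\Theta\Big(\sqrt{m\cdot\min\{m,\log(1/\delta)\}}\Big).$$
At the margin of Asi and Chen, $m^{2-o(1)}$ comparisons remain necessary.

**Hypothesis selection.** Consider pure private selectors that access the class through $Q\gtrsim m\log m$ public comparisons. For classes of separation $\Delta_\varepsilon$, their optimal sample complexity is
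$$\Theta\Big(\frac{\log m+\log^2(m^2/Q)}{\Delta_\varepsilon}\Big).$$
In the agnostic setting with additive error $\rho$, we use $O(m\log m)$ comparisons and $O(\log m/\rho^2+\log^2m/(\rho\varepsilon))$ samples, and the second term is optimal. The stepwise algorithm of Aliakbarpour et al. (2025) uses $O(\log^3m/(\rho^2\varepsilon))$ samples, although its approximation factor is 3 and ours is 5.

### 1.2. Other related work

Differential privacy for access patterns is called *differential obliviousness* (Chan et al., 2019). Beimel et al. (2019) study it for query algorithms and prove a lower bound for testing connectivity. Asi et al. (2026) study selection from $m$ given scores through specific APIs, and Hillebrand et al. (2026) determine the margins needed by private voting rules. Maximum finding with few rounds has been studied by Valiant (1975) and Gopi et al. (2020), among others. Our lower bounds allow any number of rounds.

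Our algorithms combine the random pivots of Hoare (1961) with sampling by the worst defeat so far (Aliakbarpour et al., 2025) and clamped losses (Asi & Chen, 2026). Our lower bounds use max-information (Dwork et al., 2015; Rogers et al., 2016). The use of group privacy to gain a factor $\sqrt{\log(1/\delta)}$ follows Steinke and Ullman (2016). The rate $\log^{3/2}m$ parallels their $\sqrt k\log m$ bound for top-$k$ selection (Steinke & Ullman, 2017) at $k\approx\log m$.

## 2. Problem Setting

**Private tournaments.** Following Asi and Chen (2026), a tournament is an antisymmetric real $m\times m$ matrix $M$, where $M(i,j)$ is the amount by which player $i$ loses to player $j$. Two tournaments are *neighbors* if $\|M-M'\|_{\max}\le1$. A player $w$ is a *$\Delta$-winner* if $M(i,w)\ge\Delta$ for all $i\ne w$. An algorithm queries entries adaptively and outputs a player. Its *schedule* is the sequence of queried pairs, without their values. Its *view* is its schedule together with its output.

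**Definition 2.1** (Differential obliviousness). An algorithm is $(\varepsilon,\delta)$-DO if its view is $(\varepsilon,\delta)$-differentially private (DP). That is, for all neighbors $M,M'$ and every set $E$,
$$\Pr[\mathrm{view}(M)\in E]\le e^\varepsilon\Pr[\mathrm{view}(M')\in E]+\delta .$$

Let $Q^*=Q^*(m,\Delta,\varepsilon,\delta)$ be the least worst-case number of queries of an $(\varepsilon,\delta)$-DO algorithm that outputs the $\Delta$-winner with probability at least $2/3$ whenever one exists.

**Notation.** Logarithms are natural, $\lesssim$ hides absolute constants, and $[x]_a^b=\max\{a,\min\{x,b\}\}$. We put
$$B=\varepsilon\Delta,\qquad\kappa=\log\frac1\delta,\qquad K=\max\Big\{B,\frac{B^2}\kappa\Big\},\qquad L=\max\Big\{B^{1/2},\Big(\frac{B^2}\kappa\Big)^{1/3}\Big\}.$$
For $\delta=0$ we take $\kappa=\infty$, so that $K=B$ and $L=\sqrt B$.

**Theorem 2.2** (Main theorem). *There are absolute constants $c,C,C_0>0$ such that the following holds. If $m\ge2$, $0<\varepsilon\le1$, $\Delta\ge C_0\log m/\varepsilon$ and $0\le\delta\le\Delta^{-6}$, then*
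$$m^2e^{-CL}+m\log\Big(2+\frac mK\Big)\ \lesssim\ Q^*\ \lesssim\ m^2e^{-cL}+m\log\Big(2+\frac mK\Big).$$

Sections 3 and 4 prove the two inequalities. The theorems there assume these hypotheses with $C_0$ large. In particular, $B$, $L$, $\Delta$ and $\kappa$ exceed any constant we need.

## 3. Oblivious Tournament Algorithms

### 3.1. Team Pivot Algorithm

A random pivot defeats or ties half of the remaining players in expectation, so $O(\log m)$ pivots suffice. Naming each one privately costs $\log m$, for a total of $\log^2m$. To spend less, we group the players into $k$ teams and pivot on teams, which costs $\log^2k$.

For nonempty sets of players $A,A'$, define
$$N(A,A')=\min_{i\in A}\max_{j\in A'}M(i,j).$$
This quantity has sensitivity 1. By antisymmetry and the max–min inequality,
$$N(A,A')+N(A',A)=\min_{i\in A}\max_{j\in A'}M(i,j)-\max_{j\in A'}\min_{i\in A}M(i,j)\ge0.\tag{1}$$
This includes the case $A=A'$.

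> **Algorithm 1** $\mathrm{Shortlist}(S,k,\beta)$
>
> Split $S$ into $k\le|S|$ nonempty teams of size at most $\lceil|S|/k\rceil$.
>
> Set $T\leftarrow\lceil\log_2(3k/\beta)\rceil$, and $\omega(A)\leftarrow1$ for every team $A$.
>
> **For** $t=1,\dots,T$:
> 1. Draw a team $A_t$ with probability proportional to $\omega$.
> 2. Query all pairs in $A_t\times S$.
> 3. For every team $A$, set $\omega(A)\leftarrow\min\big\{\omega(A),\,\exp\big(-T\,[1+N(A,A_t)/\Delta]_0^1\big)\big\}$.
>
> **Return** $V=A_1\cup\dots\cup A_T$.

**Lemma 3.1.** *For every $\Delta>0$, Algorithm 1 satisfies the following.*

- *Privacy: The schedule and output are determined by $T$ draws, each $(2T/\Delta)$-DP given the earlier ones.*
- *Utility: For each fixed $w\in S$, with probability at least $1-\beta$ some $j\in V$ has $M(j,w)<\Delta$.*
- *Efficiency: It makes at most $T\lceil|S|/k\rceil|S|$ queries.*

*Proof. Privacy:* Given the earlier draws, each $\log\omega(A)$ has sensitivity at most $T/\Delta$. So each normalized weight changes by a factor of at most $e^{2T/\Delta}$.

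*Utility:* Let $W_t$ be the total weight after round $t$. A team with $N(A,A_t)\ge0$ ends that round with weight at most $e^{-T}$. Writing $\omega$ for the weights before the round, (1) gives
$$\mathbb E[W_t\mid A_1,\dots,A_{t-1}]\le ke^{-T}+\frac1{W_{t-1}}\sum_{A,A'}\omega(A)\omega(A')\mathbf 1[N(A,A')<0]\le ke^{-T}+\frac{W_{t-1}}2 .$$
Hence $\mathbb E W_T\le k2^{-T}+2ke^{-T}\le\beta$. If $M(j,w)\ge\Delta$ for all $j\in V$, then the team $A$ containing $w$ has $N(A,A_t)\le-\Delta$ for all $t$. It keeps weight 1, so $W_T\ge1$. By Markov's inequality this has probability at most $\beta$.

*Efficiency:* Each round makes at most $\lceil|S|/k\rceil|S|$ queries. □

Define $\mathrm{Select}(S,k,\beta)$ as follows. If $|S|=1$, return its element. Otherwise run Algorithm 1, and draw $j\in V$ with probability proportional to
$$\exp\Big(-\frac{\log(|S|/\beta)}{2\Delta}\max_{i\in S\setminus\{j\}}M(j,i)\Big).$$
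This last draw needs no new queries and is $(\log(|S|/\beta)/\Delta)$-DP.

Suppose $S$ contains a $\Delta$-winner $w$. By Lemma 3.1, $w\in V$ with probability at least $1-\beta$. The displayed maximum is at most $-\Delta$ for $w$ and at least $\Delta$ for every other player. So Select returns $w$ with probability at least $1-2\beta$.

**Theorem 3.2.** $Q^*\lesssim m^2e^{-L/16}+m\log m$.

*Proof.* Run $\mathrm{Select}([m],k,1/6)$ with $k=\min\{m,\lfloor2^{L/8}\rfloor\}$. It succeeds with probability at least $2/3$. It makes $O(m^2\log(2k)/k)$ queries, which is within the stated bound.

Since $L$ is large, $T\le L/6$. If $L^2=B$, the privacy parameters of the team draws sum to $2T^2/\Delta\le\varepsilon/2$. If $L^3=B^2/\kappa$, their squares sum to $4T^3/\Delta^2\le\varepsilon^2/(32\kappa)$. In either case these draws are together $(\varepsilon/2,\delta)$-DP by Lemma A.1. The last draw adds $\log(6m)/\Delta\le\varepsilon/2$. □

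### 3.2. Group Stage Algorithm

With a very large margin, we can afford to announce the winners of many small groups.

> **Algorithm 2** Group stages, with group size $s\in\{2,\dots,m\}$
>
> Set $S_1\leftarrow[m]$.
>
> **For** $j=1,2,\dots$, while $|S_j|>1$:
> 1. Split $S_j$ evenly into $\lceil|S_j|/s\rceil$ groups.
> 2. Run $\mathrm{Select}(G,|G|,2^{-j}/6)$ on each group $G$, and let $S_{j+1}$ be the set of outputs.
>
> **Return** the remaining player.

**Theorem 3.3.** *There is a constant $C_1$ such that $Q^*\lesssim m\log(2+m/K)$ whenever $K\ge C_1\sqrt m$.*

*Proof.* Take $s=\max\{2,\lceil(C_1m/K)^2\rceil\}$, which is at most $m$.

*Utility:* The winner is lost with probability at most $\sum_j2\cdot2^{-j}/6\le1/3$.

*Efficiency:* If stage $j$ is played, then $|S_j|=\lceil m/s^{j-1}\rceil\le2m/s^{j-1}$. The stage makes $O(j+\log s)$ queries per player. The total is $O(m\log s)$.

*Privacy:* Stage $j$ has at most $2^{3-j}m/s$ groups. Each group uses $O(j+\log s)$ draws with privacy parameter $O((j+\log s)/\Delta)$, and these parameters are fixed in advance. Their sum is $O(m\log^2s/(s\Delta))$, and the sum of their squares is $O(m\log^3s/(s\Delta^2))$. For large $C_1$, these two sums are at most
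$$\frac{C_1m}{\sqrt s\,\Delta}\le\frac K\Delta\qquad\text{and}\qquad\frac{C_1m}{8\sqrt s\,\Delta^2}\le\frac K{8\Delta^2}.$$
If $K=B$, the first bound equals $\varepsilon$. If $K=B^2/\kappa$, the second equals $\varepsilon^2/(8\kappa)$. Lemma A.1 applies in both cases. □

If $K<C_1\sqrt m$, then $\log m\lesssim\log(2+m/K)$. So Theorems 3.2 and 3.3 together give the upper bound in Theorem 2.2.

## 4. Lower Bounds

Both lower bounds show that a successful schedule must correlate with the input in a way that is very unlikely for a fixed schedule. When $\delta=0$, group privacy limits such correlations. When $\delta>e^{-B}$, group privacy over distance $\Delta$ is vacuous. We therefore build the input from independent *layers*, each of small influence, and use the following form of the max-information bound of Rogers et al. (2016). Appendix B gives a proof.

**Lemma 4.1.** *Let $\xi=(\xi_1,\dots,\xi_h)$ have independent, finite-valued coordinates. Let $M$ be a function of $\xi$ such that changing one coordinate changes each entry by at most $g$, where $1\le\varepsilon g\le\kappa/4$. Let $Y$ be the view of an $(\varepsilon,\delta)$-DO algorithm on $M$. If the sets $E_y$ satisfy $\Pr[\xi\in E_y]\le\beta$ for every fixed view $y$, then*
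$$\Pr[\xi\in E_Y]\le e^{3\varepsilon gh}\beta+4gh\sqrt\delta .$$

### 4.1. Small Margins

For $R\subseteq[m]$, let $\nu(R)$ be the largest number of disjoint queried pairs inside $R$. We first show that finding the best player of $R$ forces $\nu(R)$ to be logarithmic. This step does not use privacy.

**Lemma 4.2.** *Fix $\emptyset\neq R_1\subseteq R\subseteq[m]$. Draw $w$ uniformly from $R_1$, and order $R$ uniformly subject to $w$ being first. Suppose the answer to a query depends only on the queried pair and, if both players lie in $R$, on their order. Then for every algorithm and every $x\ge0$,*
$$\Pr[\text{the output is }w\text{ and }\nu(R)\le x]\le3^{2x+1}|R_1|^{-1/2}.$$

*Proof.* Fix the algorithm's coins. Whenever it queries two unopened players of $R$, *open* both, one after the other. At the end, open its output if that lies in $R$. The pairs that cause openings are disjoint. So on the event in question, $w$ is opened within the first $2x+1$ openings.

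Let $F$ be the set of players of $R$ that precede all opened players. After each opening, reveal $F$ and the order on $R\setminus F$. This determines every answer involving an opened player, and hence determines who is opened next.

Put $r=|F\cap R_1|$, so that $r=0$ exactly when $w$ has been opened. While $r\ge1$, conditionally on what has been revealed, $w$ is uniform on $F\cap R_1$ and the rest of $F$ is uniformly ordered. Let $r'$ be the value of $r$ after the next opening.

- If the opened player is outside $F$, then $r'=r$.
- If it is in $F\cap R_1$, then $r'$ is uniform on $\{0,\dots,r-1\}$.
- If it is in $F\setminus R_1$, then $r'$ is uniform on $\{1,\dots,r\}$.

In every case,
$$\mathbb E(r'+1)^{-1/2}\le\frac1r\sum_{j=1}^rj^{-1/2}\le\frac2{\sqrt r}\le\frac3{\sqrt{r+1}}.$$
Keep $r$ constant once it reaches zero or the openings stop. After $j$ steps we then have $\Pr[r=0]\le\mathbb E(r+1)^{-1/2}\le3^j|R_1|^{-1/2}$. □

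We will take $R$ to be a small random set of strong players. To apply Lemma 4.1, strength must vary gradually with the layers. The next lemma, also proved in Appendix B, provides such a variable.

**Lemma 4.3.** *Let $\Lambda\ge\lambda\ge2$, and let $s\ge\lambda$ be an integer. There are $h\le401s^2\Lambda/\lambda^2$ and $\phi:\{0,1\}^h\to[0,1]$ such that changing one bit changes $\phi$ by at most $1/s$, and, on uniform bits,*
$$\Pr[\phi>0]\le e^{-\Lambda},\qquad\Pr[\phi=1]\ge e^{-\Lambda-\lambda}.$$

**Theorem 4.4.** $Q^*\ge m^2e^{-12000L}$.

*Proof.* Put $\lambda=1000L$, and suppose that $Q\le m^2e^{-12\lambda}$ queries suffice. Since $Q\ge1$, we have $6\lambda\le\log m\le B\le\lambda^2$.

*Parameters.* Set
$$s=\big\lceil\max\{\lambda,12B/\kappa\}\big\rceil,\qquad g=3\Delta/s,\qquad\Lambda_1=\log m-5\lambda,\qquad\Lambda_2=2\lambda .$$
Then $1\le\varepsilon g\le\kappa/4$, and $sB\le2\max\{\lambda L^2,12L^3\}=2\cdot10^{-6}\lambda^3$. For $a\in\{1,2\}$, take $h_a$ and $\phi_a$ from Lemma 4.3 with $\Lambda=\Lambda_a$. They satisfy
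$$3\varepsilon gh_a\le\frac{3609\,sB\Lambda_a}{\lambda^2}\le\frac{\lambda\Lambda_a}{100},\qquad4gh_a\sqrt\delta\le\frac{B^2}{\varepsilon\Delta^3}\le\frac1\Delta.\tag{2}$$

*The instance.* Order $[m]$ uniformly at random, and let $w$ be first. For each $i\ne w$, let $u_i$ and $v_i$ be the values of $\phi_1$ and $\phi_2$ on fresh uniform bits. Give player $i$ the strength $b_i=\min\{u_i,v_i\}$, and put $b_w=1$. Whenever $i$ precedes $j$, set
$$M(j,i)=-M(i,j)=\Delta\min\{2b_i-b_j,\ b_i\}.$$
Then $w$ is a $\Delta$-winner. If $b_ib_j=0$, then $M(j,i)=\Delta(b_i-b_j)$ in either order. So the order is visible only inside $R=\{i:b_i>0\}$.

The $t$-th *layer* of $u$ consists of the $t$-th bits of all the $u_i$, and likewise for $v$. Changing one layer changes each $b_i$ by at most $1/s$, and each entry of $M$ by at most $g$.

*Step 1: few players cover the queries inside $U=\{i\ne w:u_i>0\}$.* Condition on the order and on the layers of $v$. Let $z=\lceil\log m\rceil$. For a fixed schedule, a union bound over $z$ disjoint pairs gives
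$$\Pr[\nu(U)\ge z]\le(Qe^{-2\Lambda_1})^z\le e^{-2\lambda z}.$$
By Lemma 4.1 and (2), the actual schedule has $\nu(U)\ge z$ with probability at most $e^{\lambda z/100-2\lambda z}+1/\Delta\le0.01$.

Let $Z\subseteq U$ be the lexicographically first smallest set that meets every queried pair inside $U$. The endpoints of a maximal family of disjoint such pairs meet all of them. So with probability at least $0.99$,
$$|Z|\le2\nu(U)\le2\log m\le2\lambda^2\le e^\lambda .$$

*Step 2: very few of these players lie in $R$.* Condition instead on the order and on the layers of $u$. Now $Z$ is a function of the schedule. Consider the event that $|Z|\le e^\lambda$ and at least $\lambda/20$ players of $Z$ have $v_i>0$. For a fixed schedule, its probability is at most
$$(e^\lambda e^{-\Lambda_2})^{\lceil\lambda/20\rceil}\le e^{-\lambda^2/20}.$$
By Lemma 4.1 and (2), its actual probability is at most $e^{\lambda^2/50-\lambda^2/20}+1/\Delta\le0.01$.

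The set $(Z\cap R)\cup\{w\}$ meets every queried pair inside $R$. Steps 1 and 2 therefore give $\nu(R)\le\lambda/20+1$ with probability at least $0.98$.

*Step 3: the algorithm fails.* Let $R_1=\{i:b_i=1\}$. The strengths other than $b_w$ are i.i.d. Hence, conditionally on the vector $b$, the player $w$ is uniform on $R_1$ and the others are uniformly ordered. By Lemma 4.2, the success probability is at most
$$0.02+3^{\lambda/10+3}\,\mathbb E|R_1|^{-1/2}.$$
Here $|R_1|-1\sim\mathrm{Bin}(m-1,p)$ with $p\ge e^{-\Lambda_1-\Lambda_2-2\lambda}=e^\lambda/m$. Thus $\mathbb E|R_1|^{-1}\le1/(mp)\le e^{-\lambda}$. By Jensen's inequality, the success probability is at most $0.02+3^{\lambda/10+3}e^{-\lambda/2}<2/3$, a contradiction. □

### 4.2. Large Margins

For the second bound, we run the algorithm on a tournament with independent entries. Such a tournament rarely has a winner. However, a player on a winning streak looks like a winner so far, and the algorithm must keep testing it.

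**Theorem 4.5.** $Q^*\gtrsim m\log(2+m/K)$.

*Proof.* Suppose $Q$ queries suffice. We first show $Q\ge m/12$. Let $M^w$ be the tournament in which $w$ beats everyone by $\Delta$ and all other entries vanish. For fixed coins, the run on the zero matrix queries or outputs at most $2Q+1$ players. For every other $w$, the run on $M^w$ is identical and fails. So $2Q+1\ge2m/3$, which gives the claim.

Modify the algorithm so that it never repeats a pair and ends by querying all remaining pairs that contain its output. The new view is a function of the old one, so the algorithm is still DO. It makes at most $13Q$ queries. Put $d=\lceil260Q/m\rceil$, so that $d\lesssim Q/m$. It suffices to prove $d\gtrsim\log(2+m/K)$, and we may assume $d\le m-1$.

*The instance.* Let $h=1+\lfloor(16B/\kappa)^2\rfloor$ and $g=4\Delta/\sqrt h$. For $i<j$, let $M(i,j)$ be $g/2$ times a sum of $h$ independent uniform signs. The $t$-th signs of all entries form layer $t$. Since $16B/\kappa\le\sqrt h\le1+16B/\kappa\le4B$, we have
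$$1\le\varepsilon g\le\kappa/4,\qquad3\varepsilon gh=12B\sqrt h\le204K,\qquad4gh\sqrt\delta\le64/\Delta.\tag{3}$$
Let $q=\Pr[M(i,j)\ge\Delta]$. A sum of $h$ signs is symmetric and has fourth moment at most $3h^2$, so the Paley–Zygmund inequality gives $q\ge3/32$.

Call a player *hot* if it appears in at least $d$ queries and wins each of the first $d$ by at least $\Delta$. Let $X$ be the number of hot players, and let $\mu=mq^d$. We will show that $\mu\lesssim K$, and may assume $\mu\ge1$.

*Streaks are rare.* For any query strategy without repeats, and any $S\subseteq[m]$,
$$\Pr[\text{all players of }S\text{ are hot}]\le q^{d|S|}.\tag{4}$$
Indeed, whether a query is among the first $d$ of some member of $S$ is known before it is answered. If all members are hot, no query counts for two of them, since they cannot both win it. So there are $d|S|$ such queries, and each goes the required way with conditional probability $q$.

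*A correct algorithm finds many streaks.* The event that $w$ is a $\Delta$-winner has probability $q^{m-1}$. Given this event, the algorithm outputs $w$ with probability at least $2/3$, and then $w$ is hot. On the other hand, at the moment $w$ becomes hot, its other $m-1-d$ entries are still unread. Therefore
$$\tfrac23q^{m-1}\le\Pr[w\text{ is hot and a }\Delta\text{-winner}]=\Pr[w\text{ is hot}]\;q^{m-1-d}.$$
Summing over $w$ gives $\mathbb EX\ge2\mu/3$. By (4), $\mathbb EX^2\le\mu+\mu^2\le2\mu^2$. Paley–Zygmund now gives $\Pr[X\ge\mu/3]\ge1/18$.

*A fixed schedule does not.* In a fixed schedule, at most $26Q/d\le m/10$ players appear in $d$ or more queries. Summing (4) over all sets of such players gives
$$\mathbb E2^X\le(1+q^d)^{m/10}\le e^{\mu/10}.$$
So for a fixed schedule, $\Pr[X\ge\mu/3]\le e^{\mu/10}2^{-\mu/3}\le e^{-\mu/8}$.

Lemma 4.1 and (3) yield $1/18\le e^{204K-\mu/8}+64/\Delta$. Hence $mq^d\lesssim K$, and so $d\log(32/3)\ge\log(m/K)-O(1)$. As $d\ge1$, this proves the claim. □

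Theorems 4.4 and 4.5 complete the proof of Theorem 2.2.

## 5. Hypothesis Selection with a Public Schedule

Let $\mathcal H=\{H_1,\dots,H_m\}$, and let $x_1,\dots,x_n$ be i.i.d. samples. Write
$$f_{ij}=\big[\log(H_i/H_j)\big]_{-\varepsilon}^{\varepsilon},$$
with $\log(0/0)=0$. The separation of the class (Asi et al., 2024) is
$$\Delta_\varepsilon(\mathcal H)=\min_{i\ne j}\big(\mathbb E_{H_i}f_{ij}-\mathbb E_{H_j}f_{ij}\big).$$

A *comparison* of $i$ and $j$ returns $f_{ij}(x_1),\dots,f_{ij}(x_n)$, together with the laws of $f_{ij}$ under $H_i$ and under $H_j$. This determines the corresponding entry of Asi and Chen's tournament. It also determines the mass of the Scheffé set $\{H_i>H_j\}$ under $H_i$, $H_j$ and the sample.

A *selector* is an algorithm that learns about the class and the sample only through comparisons. It is $\varepsilon$-DO if, for every class, its view is $\varepsilon$-DP as a function of the sample. Throughout this section $\varepsilon\le1$, and $C m\log m\le Q\le m^2$ for a large constant $C$. We write $\ell=\log(m^2/Q)$.

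**Theorem 5.1.** *Let $0<\gamma\le\varepsilon/2$. Consider $\varepsilon$-DO selectors that make at most $Q$ comparisons and, on every class with $\Delta_\varepsilon(\mathcal H)\ge\gamma$, identify the sampling distribution $H_w\in\mathcal H$ with probability at least $2/3$. Their optimal sample complexity is $\Theta((\log m+\ell^2)/\gamma)$.*

*Proof of the upper bound.* Asi and Chen (2026, proof of Theorem 4.1) show that
$$M(j,i)=\frac1{2\varepsilon}\sum_{t=1}^nf_{ij}(x_t)-\frac n{4\varepsilon}\big(\mathbb E_{H_i}f_{ij}+\mathbb E_{H_j}f_{ij}\big)$$
is a tournament of sensitivity 1. They also show that for $n\gtrsim\log m/\gamma$, with probability at least $0.9$, the player $w$ is a $\Delta$-winner for $\Delta=n\gamma/(5\varepsilon)$.

Run $\mathrm{Select}([m],k,0.1)$ with $k=\min\{m,\lceil C'e^{2\ell}\rceil\}$. It makes $O(m^2\log(2k)/k)$ comparisons, which is at most $Q$ for large $C$ and $C'$. Also $T\lesssim1+\ell$. The total privacy loss is $(2T^2+\log(10m))/\Delta$, which is at most $\varepsilon$ once $n\gamma\gtrsim\log m+\ell^2$. The failure probability is at most $0.3$. □

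We prove the lower bound in Section 5.2.

### 5.1. Beyond Simple Hypothesis Selection

Lemma 3.1 does not assume that a winner exists. It therefore also handles an arbitrary sampling distribution $P$, without knowledge of $\mathrm{OPT}=\min_i\|H_i-P\|_{\mathrm{TV}}$.

**Theorem 5.2.** *Let $0<\rho\le1/4$. There is an $\varepsilon$-DO selector that makes at most $Q$ comparisons, uses*
$$O\Big(\frac{\log m}{\rho^2}+\frac{\log m+\ell^2}{\rho\varepsilon}\Big)$$
*samples, and with probability at least $2/3$ returns $i$ with $\|H_i-P\|_{\mathrm{TV}}\le5\,\mathrm{OPT}+\rho$. The second term is necessary, even if 5 is replaced by any other constant.*

*Proof of the upper bound.* We use the semi-distances of Mahalanabis and Štefankovič (2008). For $i<j$, let $\mathcal S_{ij}=\mathcal S_{ji}=\{H_i>H_j\}$, and let $\mathcal S_{ii}=\emptyset$. With $\hat P$ the empirical distribution, define
$$d(i,j)=|H_i(\mathcal S_{ij})-\hat P(\mathcal S_{ij})|,\qquad d(i)=\max_jd(i,j),\qquad M(i,j)=\tfrac n2\big(d(i,j)-d(j,i)\big).$$
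Both $M$ and $n\,d(i)$ have sensitivity 1. Put $\eta=\rho/6$ and $\Delta=n\eta/2$. Run $\mathrm{Shortlist}([m],k,0.1)$ with $k$ as above. Then draw $i\in V$ with probability proportional to $e^{-\varepsilon n\,d(i)/4}$, which needs no further comparisons. The privacy loss is $2T^2/\Delta+\varepsilon/2\le\varepsilon$.

Let $w$ attain OPT. By Hoeffding's inequality, with probability at least $0.9$, the distributions $\hat P$ and $P$ agree within $\eta$ on every $\mathcal S_{ij}$. In that case every $i$ satisfies
$$d(i)\le\|H_i-P\|_{\mathrm{TV}}+\eta,\qquad\|H_i-P\|_{\mathrm{TV}}\le\mathrm{OPT}+d(w,i)+d(i,w)\le2\,\mathrm{OPT}+\eta+d(i,w).\tag{5}$$
By Lemma 3.1, with probability at least $0.9$ some $j\in V$ has $d(j,w)\le d(w,j)+\eta\le\mathrm{OPT}+2\eta$. Then (5) gives $d(j)\le3\,\mathrm{OPT}+4\eta$. The last draw returns $i$ with $d(i)\le d(j)+\eta$, except with probability $me^{-\varepsilon n\eta/4}\le0.1$. By (5) again, $\|H_i-P\|_{\mathrm{TV}}\le5\,\mathrm{OPT}+6\eta$. □

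### 5.2. Lower Bound

*Proof of the lower bounds in Theorems 5.1 and 5.2.* We construct classes in which a comparison reveals nothing unless the sample contains a special point $\star$.

*The classes.* Let $\alpha=\gamma/\varepsilon$ for Theorem 5.1 and $\alpha=2\rho$ for Theorem 5.2. Put
$$\tau=\frac\alpha{100mn},\qquad a_0=\alpha-4(m-1)\tau,\qquad a_r=3^{-r}\tau\quad(r\ge1).$$
The domain consists of $\bot$, $\star$, points $y_i$, and points $z_{ij}$ for $i\ne j$. For a ranking $\pi:[m]\to\{0,\dots,m-1\}$, define
$$H_i(\bot)=1-\alpha,\quad H_i(\star)=a_{\pi(i)},\quad H_i(z_{ji})=3\tau,\quad H_i(z_{ij})=\tau-a_{\pi(i)}\mathbf 1[\pi(i)>\pi(j)].$$
The remaining mass of $H_i$ is nonnegative, and we put it on $y_i$.

At every point other than $\bot$ that is charged by $H_i$ or $H_j$, their masses differ by a factor of at least $3>e^\varepsilon$. The points with $0<H_i<H_j$ are $z_{ij}$ and, if $\pi(i)>\pi(j)$, also $\star$. Their total $H_i$-mass is $\tau$ in either case. So under $H_i$, the statistic $f_{ij}$ equals $0$, $-\varepsilon$ and $\varepsilon$ with probabilities $1-\alpha$, $\tau$ and $\alpha-\tau$, whatever $\pi$ is.

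It follows that $\Delta_\varepsilon(\mathcal H)=2\varepsilon(\alpha-2\tau)\ge\varepsilon\alpha$ and $\|H_i-H_j\|_{\mathrm{TV}}=\alpha-2\tau>\alpha/2$. In both theorems, the selector must therefore identify $w=\pi^{-1}(0)$ from samples of $H_w$.

*Two datasets.* Draw $\pi$ uniformly. With probability at least $0.85$, a sample from $H_w$ lies in $\{\bot,\star\}^n$ and contains at most $10\alpha n$ stars. The probability of each such dataset does not depend on $\pi$. So there is one such dataset $x$ on which the selector outputs $w$ with probability at least $1/2$, over $\pi$ and its coins.

On the dataset $\bot^n$, the view is independent of $\pi$. By group privacy within each class, any event concerning $\pi$ and the view is at most $e^{10\varepsilon\alpha n}$ times likelier on $x$ than on $\bot^n$. Applied to the event of outputting $w$, this gives $1/2\le e^{10\varepsilon\alpha n}/m$. Hence $\varepsilon\alpha n\gtrsim\log m$.

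*The term $\ell^2$.* We may assume that $\ell$ exceeds a large constant. Let $R$ consist of the first $\lceil e^{\ell/4}\rceil$ players under $\pi$. Condition on $R$ and on the ranks outside $R$, and apply Lemma 4.2 with $R_1=R$. On the dataset $x$, this gives
$$\Pr[\nu(R)>\ell/20]\ge\tfrac12-3^{\ell/10+1}e^{-\ell/8}\ge\tfrac14 .$$
On $\bot^n$, the schedule is independent of $R$, so the same event has probability at most
$$\big(Q|R|^2/m^2\big)^{\lceil\ell/20\rceil}\le(4e^{-\ell/2})^{\ell/20}\le e^{-\ell^2/80}.$$
Thus $10\varepsilon\alpha n\ge\ell^2/80-\log4$. □

*Remark 5.3.* These sample lower bounds concern pure privacy and access through comparisons. They do not cover algorithms that inspect the whole class offline. Our lower bounds for $\delta>0$, and the $m\log m$ barrier of Theorem 4.5, are proved for tournaments. We do not know whether they extend to selectors.

## A. Useful Results in Differential Privacy

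**Lemma A.1** (Composition; Dwork & Roth, 2014; Bun & Steinke, 2016). *Consider adaptively chosen $\varepsilon_j$-DP steps, with the $\varepsilon_j$ fixed in advance, and let $\sigma=\sum_j\varepsilon_j^2$. The list of their outputs is $(\sum_j\varepsilon_j)$-DP, and for $\delta>0$ it is $(\sigma/2+\sqrt{2\kappa\sigma},\delta)$-DP. In particular, for $\varepsilon\le1\le\kappa$, it is $(\varepsilon,\delta)$-DP if $\sum_j\varepsilon_j\le\varepsilon$ or $\sigma\le\varepsilon^2/(8\kappa)$. Following an $(\varepsilon,\delta)$-DP computation with an $\varepsilon'$-DP step is $(\varepsilon+\varepsilon',\delta)$-DP.*

**Lemma A.2** (Group privacy; Dwork & Roth, 2014). *On inputs joined by at most $k$ neighbor steps, an $(\varepsilon,\delta)$-DP algorithm satisfies the privacy inequality with parameters $(k\varepsilon,\,ke^{k\varepsilon}\delta)$.*

## B. Proofs for Section 4

**Proof of Lemma 4.1.** Since $g\ge1$, two tournaments within distance $g$ are joined by $\lceil g\rceil\le2g$ neighbor steps. By Lemma A.2, their views satisfy the privacy inequality with parameters $(2\varepsilon g,\delta')$, where
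$$\delta'=2ge^{2\varepsilon g}\delta\le2g\sqrt\delta .$$

Let $p_t$ be the conditional law of $Y$ given $\xi_1,\dots,\xi_t$. By independence, $p_t$ and $p_{t-1}$ are mixtures over inputs that can be coupled to differ only in coordinate $t$. So $p_t(J)\le e^{2\varepsilon g}p_{t-1}(J)+\delta'$ for every set $J$.

Take $J_t=\{y:p_t(y)>e^{3\varepsilon g}p_{t-1}(y)\}$. Since $\varepsilon g\ge1$, we get $p_t(J_t)\le p_t(J_t)/e+\delta'$, and hence $p_t(J_t)\le2\delta'$. By a union bound, $p_h(Y)\le e^{3\varepsilon gh}p_0(Y)$ except with probability $2h\delta'\le4gh\sqrt\delta$. The probability that this inequality holds and $\xi\in E_Y$ is at most
$$e^{3\varepsilon gh}\sum_yp_0(y)\Pr[\xi\in E_y]\le e^{3\varepsilon gh}\beta.\qquad\square$$

**Proof of Lemma 4.3.** Let $h=\lceil400s^2\Lambda/\lambda^2\rceil$, and let $X$ be the sum of the bits. Let $\theta$ be the least integer with $\Pr[X>\theta]\le e^{-\Lambda}$, and define $\phi=[(X-\theta)/s]_0^1$. Only the bound on $\Pr[\phi=1]$ needs proof.

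Put $t=\sqrt{h\Lambda}$. Then $t\ge s$ and $t/h\le\lambda/(20s)\le1/20$. Minimality of $\theta$ gives $\Pr[X\ge\theta]>e^{-\Lambda}$, and Hoeffding's inequality gives $\Pr[X\ge h/2+t]\le e^{-2\Lambda}$. Hence
$$\Pr[\theta\le X<h/2+t]\ge e^{-\Lambda}/2 .$$
For integers $x\ge0$ with $x+1\le h/2+2t$,
$$\frac{\Pr[X=x+1]}{\Pr[X=x]}=\frac{h-x}{x+1}\ge\frac{1-4t/h}{1+4t/h}\ge e^{-10t/h}\ge e^{-\lambda/(2s)}.$$
Shifting the interval $[\theta,h/2+t)$ to the right by $s\le t$ therefore gives
$$\Pr[\phi=1]=\Pr[X\ge\theta+s]\ge\tfrac12e^{-\Lambda-\lambda/2}\ge e^{-\Lambda-\lambda}.\qquad\square$$
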